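# CHRONOLOGY IS A PROGRAM: SEQUENCES OF FOUR EXAMPLES RUN ANY CIRCUIT ON FOUR HIGH-PRECISION WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small gradient steps create weak, order-sensitive interactions among examples. We determine what these interactions can compute. Fix a two-layer linear network of any width and input dimension at least three, any nonzero initialization, and any finite dataset on which every nonzero linear predictor gets some sign wrong. At every sufficiently small constant step size, presenting these examples in a suitable order, with repetition, makes squared-loss gradient descent evaluate any Boolean circuit in polynomially many updates. Each input bit is the order of two adjacent examples, and the answer is an ordinary prediction with constant margin. Four weights and four examples suffice. The simulation extends to streams of unbounded length and tolerates exponentially small noise at every update. Consequently, polynomial-length schedules with bounded trajectories and constant margin decide exactly the languages in P/poly. With a designed finite dataset and block-encoded inputs, the simulation also holds at almost every initialization of two-layer GELU networks and of the TTT-MLP inner model, for input dimension at least four. The schedules are non-uniform, their constants depend on the step size, and they need polynomially many bits of precision.

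## 1 INTRODUCTION

A test-time training (TTT) layer processes a sequence by taking gradient steps on a small internal model (Sun et al., 2025). Anonymous (2027) argues that these steps compute over history, since the order of the examples changes how they interact. That paper also finds an obstacle. Over a fixed horizon, an interaction among $r$ examples has size $O(\eta^r)$ at step size $\eta$, and simpler effects bury it. Signed combinations of separate trajectories can uncover the interaction, but they leave it as small as before.

This leaves open which functions of history a single small-step trajectory can compute at a visible scale, and at what cost. We answer both questions, up to polynomial factors, for that paper's DeepLinear learner. Under a mild condition on the data, it computes everything that Boolean circuits compute. We do not design the network, the initialization, the keys or the labels, and none of them grows with the circuit. We choose only which example comes next.

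The proof has three stages:

$$\boxed{\text{reordering}\longrightarrow\text{amplification}\longrightarrow\text{computation.}}$$

Reordering a fixed collection of updates realizes linear maps to exponential accuracy. Shrinking and re-expanding the state then raises one weak nonlinear interaction to full size. That interaction drives a two-stack machine stored in the digits of the weights.

**Contributions.** We prove (i) polynomial-overhead universality of DeepLinear on every conflicting dataset in dimension at least three; (ii) a matching upper bound and a lower bound on precision; (iii) a criterion for universality of general analytic learners; and (iv) a verification of this criterion, with designed data, for GELU networks and TTT-MLP.

## 2 Chronology Alone Runs Every Program

An example $(k,v)$ updates the state by
$$\theta\mapsto\theta-\eta\nabla_\theta\tfrac12|f(k;\theta)-v|^2 .$$
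A *word* $W$ is a finite sequence of examples, with repetition allowed. The map $\Phi_W$ applies their updates from left to right. We write $\mathrm{poly}(s)$ for a bound $Ks^c$. The exponent $c$ is absolute, while $K$ may depend on the learner, data, initialization and step size.

A *program of size $s$* has a memory $z\in\{0,1\}^m$ with $1\le m\le s$, an initial value $z_0$, and a transition $z\mapsto\delta(z,\sigma)$ computed by at most $s$ Boolean gates of fan-in two. After it reads the bits $\sigma_1,\dots,\sigma_n$, its output $\mathrm{out}(\sigma)$ is its first memory bit.

A learner *runs all programs*, with input words $H_0,H_1$, readout $F$ and levels $y_0\ne y_1$, if the following holds. For each program of size $s$ there are words $P,V,Q$ of length $\mathrm{poly}(s)$ such that, for every $n$ and every $\sigma\in\{0,1\}^n$,
$$\Big|F\big(\Phi_{P\,H_{\sigma_1}V\cdots H_{\sigma_n}V\,Q}(\theta_0)\big)-y_{\mathrm{out}(\sigma)}\Big|\le\frac{|y_1-y_0|}{10}.$$
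This must remain true when arbitrary perturbations of norm at most $2^{-\mathrm{poly}(s)}$ follow every update. All these trajectories must lie in one bounded set, independent of the program and the input.

DeepLinear is the model $f(k;A,w)=w^\top Ak$ with $A\in\mathbb R^{h\times d}$. Call a finite dataset $\{(k_i,v_i)\}$ *conflicting* if every $\beta\ne0$ has $v_i\beta^\top k_i<0$ for some $i$. Equivalently, zero is interior to the convex hull of the vectors $v_ik_i$.

**Theorem 2.1 (Universality of chronology).** *Fix $d\ge3$, $h\ge1$, a conflicting dataset, and $(A_0,w_0)\neq0$. Choose two of its examples, $\mathsf a=(k,v)$ and $\mathsf b=(k',v')$, with $vk$ and $v'k'$ linearly independent. For every sufficiently small $\eta>0$, DeepLinear runs all programs on this dataset with*
$$H_0=\mathsf{ab},\qquad H_1=\mathsf{ba},\qquad F=f(k;\cdot),\qquad y_0=0,\quad y_1=v .$$
*If the dataset also contains $(k,-v)$, one may instead take $H_0=(k,v)$ and $H_1=(k,-v)$.*

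For $h=1$ and $d=3$ there are four weights, and a conflicting dataset is
$$(e_1,1),\quad(e_2,1),\quad(e_3,1),\quad(e_1+e_2+e_3,-1).$$
Random data also qualify. By Wendel (1962), $n$ independent spherical keys with Rademacher labels are conflicting with probability $1-2^{1-n}\sum_{i<d}\binom{n-1}{i}$.

In the swap encoding, all inputs of a given length present the same multiset of examples. The Stale control, which sums gradients evaluated at $\theta_0$, cannot distinguish any two of them.

A *schedule* is a word with $n$ marked disjoint adjacent pairs. Input bit $i$ decides whether pair $i$ is swapped.

**Corollary 2.2 (Exact computational power).** *Fix a learner, dataset and step size as in Theorem 2.1.*

1. *A language is decided by polynomial-length schedules, with uniformly bounded trajectories and a constant margin in $f(k;\cdot)$, if and only if it lies in* P/poly.
2. *Unless* P *is contained in non-uniform* NC*, circuits of polynomial size and polylogarithmic depth cannot approximate the final prediction within $|v|/4$ from the word. This holds even when the trajectory is promised to stay in a suitable fixed ball.*
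3. *If both $(k,\pm v)$ are available, $r$ label signs can be placed among $O(r)$ fixed examples so that the prediction has full-support Walsh energy $E_r\ge0.16v^2$ and nonempty proper-support energy $N_{<r}\le E_r/16$.*

Anonymous (2027) finds that the corresponding ratio of expected energies grows like $\eta^{-2(r-1)}$ when only the $r$ examples are processed. Part 3 shows that linearly many additional updates remove this barrier, with a constant that depends on $\eta$.

**Proposition 2.3 (Precision is necessary).** *Suppose a learner with $p$ parameters and trajectories in a fixed bounded set runs a program for which $2^m$ nonempty inputs are pairwise distinguished by continuations. Then it tolerates perturbations of norm at most $O(2^{-m/p})$.*

## 3 Reordering Realizes Linear Maps

Near a common fixed point, updates act approximately as matrices. Their inverses are unavailable, because the step size is positive. We also need the overall scale of a product to be known before its target is chosen. The next lemma handles both constraints.

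Write $SL_2^\pm$ for the real $2\times2$ matrices of determinant $\pm1$. An *$\varepsilon$-net* is a finite subset of $SL_2^\pm$ that comes within $\varepsilon$ of every element of operator norm at most $2$.

**Lemma 3.1 (Compilation by order).** *There is an absolute $\varepsilon_0>0$ with the following property. For every $\varepsilon_0$-net, $b\ge1$ and choice of determinant sign, there is one multiset of $\mathrm{poly}(b)$ net elements such that every $M\in SL_2^\pm$ of that sign with $\|M\|\le2^b$ is within $2^{-b}$ of the product of the multiset in some order. The size bound is independent of the net.*

The proof adapts the inverse-free Solovay–Kitaev argument of Bouland & Giurgică-Tiron (2021), and adds a step that fixes the multiset.

## 4 The Learner Amplifies Its Own Interactions

Assume the updates are real analytic, and center coordinates at a chosen state. A *loop* is a word $W$ with $\Phi_W(0)=0$. Put $\Lambda_W=D\Phi_W(0)$. We need two conditions on linear parts.

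**(K1)** There are loops $U$ and $C$ whose linear parts each have a pair of simple non-real eigenvalues, strictly larger in modulus than their other eigenvalues. The moduli are $\lambda>1$ for $U$ and $\mu<1$ for $C$. If $E_U,E_C$ are the corresponding planes and $\pi_U,\pi_C$ the spectral projections, then $\pi_U:E_C\to E_U$ is invertible.

Use coordinates on each plane in which the linear part is a multiple of a rotation.

**(K2)** For finitely many loops $G$, the matrices $\pi_U\Lambda_G|_{E_U}$ are invertible and, after positive rescaling to determinant $\pm1$, form an $\varepsilon_0$-net.

A non-real pair matters because it scales both directions of a plane equally, and this property survives perturbation.

**Lemma 4.1 (Charts).** *Under (K1) there are $\gamma<1$, $\rho>0$, a ball $\Omega$ about zero, and analytic maps $\kappa:\Omega\to E_C$ and $\iota:\{X\in E_U:|X|\le\rho\}\to\mathbb R^p$ such that*
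$$\Phi_C^n(\theta)=\Lambda_C^n\kappa(\theta)+O\big((\gamma\mu)^n\big),\tag{1}$$
$$\Phi_U^n(\Lambda_U^{-n}X+\zeta)=\iota(X)+O(\lambda^n|\zeta|+\lambda^{-n})\quad\text{if }\lambda^n|\zeta|\le\rho.\tag{2}$$
*Both maps vanish at zero, $D\kappa(0)=\pi_C$, and $D\iota(0)$ is the inclusion. Their Taylor coefficients up to any order depend continuously on those of $\Phi_C,\Phi_U$ up to the same order.*

**Lemma 4.2 (Links).** *Assume (K1) and (K2). For each $b\ge1$ there are $c_+,c_->0$ with the following property. If $T:E_C\to E_U$ is linear, $\|T^{\pm1}\|\le2^b$, and $\det T$ lies in $c_+\lambda^{2\mathbb Z}$ or $-c_-\lambda^{2\mathbb Z}$, then some word $W$ of length $\mathrm{poly}(b)$ satisfies*
$$|\Phi_W(\theta)-\iota(T\kappa(\theta))|\le2^{-b}\qquad\text{for }\theta\in\Omega,\ |T\kappa(\theta)|\le\rho.$$
*These trajectories lie in a bounded set independent of $b$ and $T$.*

A link shrinks the state until the dynamics are nearly linear, applies Lemma 3.1, and expands the state again. Between two links, a loop $G$ therefore acts as the fixed planar map
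$$\Psi_G=\kappa\circ\Phi_G\circ\iota .$$
Links can magnify one coordinate exponentially more than the other. This raises a small nonlinear term of $\Psi_G$ to full size.

## 5 One Amplified Interaction Suffices

A *kit* consists of finitely many words satisfying (K1), (K2) and three more conditions.

**(K3)** For some loop $G$, $D\Psi_G(0)$ is invertible and some curve $t\mapsto\Psi_G(tX)$ leaves its tangent line at order $e\in\{2,3\}$ at $t=0$.

**(K4)** For two loops $H_0,H_1$ and some $X_0\in E_U$, the vectors $D\Psi_{H_0}(0)X_0$ and $D\Psi_{H_1}(0)X_0$ are independent.

**(K5)** Some word takes $\theta_0$ to a point $\theta'\in\Omega$ with $\kappa(\theta')\ne0$.

**Theorem 5.1 (Compilation).** *Fix a kit, $\varepsilon>0$, and $X_*\in E_U$ with $0<|X_*|\le\rho/2$. For each program of size $s$ there are words $P,V,Q$ of length $\mathrm{poly}(s)$ such that $PH_{\sigma_1}V\cdots H_{\sigma_n}VQ$ takes $\theta_0$ to within $\varepsilon$ of $\iota(\mathrm{out}(\sigma)X_*)$, for every input $\sigma$. This survives perturbations of norm $2^{-\mathrm{poly}(s)}$ after every update, and all these trajectories lie in one bounded set.*

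A kit can be found from the small-step limit, because (K1)–(K4) are open conditions on finitely many Taylor coefficients. A *$j$-jet* is a Taylor polynomial of degree $j$ at zero. Call it *attainable* if, for each tolerance and all sufficiently small $\eta$, some loop has a $j$-jet within that tolerance of it. Coordinates may be rescaled by a factor depending on $\eta$. Let $\Pi$ be the projection onto the plane $E$ of the first two coordinates.

**Proposition 5.2 (Small-step criterion).** *Let $j\in\{2,3\}$, and suppose that:*

*(a) for every $2\times2$ matrix $M$, the matrix $M\oplus0$ is a limit of linear parts of attainable jets;*

*(b) the closed group generated by the invertible attainable jets contains $\xi+q(\xi)$, where $q$ is homogeneous of degree $j$ and $\det(X,\Pi q(X))\not\equiv0$ on $E$.*

*Then (K1)–(K3) hold for all sufficiently small $\eta$, with $\pi_U,\pi_C$ within any prescribed distance of $\Pi$.*

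For DeepLinear we center at the zero network, where every word is a loop. At first order in $\eta$, the updates are Lorentz boosts. Conflicting examples let these boosts cancel, and the second-order drift that remains supplies (a) and (b).

## 6 Universality Extends to Nonlinear Fast Networks

Consider the models
$$w^\top\mathrm{GELU}(Ak)\quad(h\ge1),\qquad k+\mathrm{LN}\big(W_2\,\mathrm{GELU}(Ak+b)+b'\big)\quad(h\ge2),$$
where $h$ is the hidden width and GELU is exact. The second is the TTT-MLP inner model. Its layer normalization has a positive stabilizer and fixed affine parameters with nonzero gains. We update one token at a time.

**Theorem 6.1 (Nonlinear universality).** *Let $d\ge4$. For either model and almost every $\theta_0$, there are a finite key set, a label bound and $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$, the learner runs all programs on some finite dataset with these keys and this label bound. The input words are $H_0=GG'$ and $H_1=G'G$ for two fixed words $G,G'$. The readout is one output coordinate at one key.*

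Here the labels are tuned to $\theta_0$ and $\eta$. They do not depend on the program.

## 7 Related Work

**Computation by gradient descent.** The closest result is that of Chatziafratis et al. (2019), who simulate polynomial-space computation by online gradient descent for soft-margin SVMs. Their examples are designed, and their dimension grows with the instance. Abbe & Sandon (2020) emulate efficient learners by SGD on designed networks of polynomial size. Theorem 2.1 uses a constant-size smooth model and any conflicting dataset. Shumailov et al. (2021) show that reordering can disrupt training or plant backdoors.

**Expressivity of fast weights.** Merrill et al. (2026) separate linear recurrences from P-complete nonlinear ones, conditionally on standard complexity assumptions, using designed ReLU recurrences. Li et al. (2026) show that strictly stable convex TTT encodes only aperiodic automata, and they track $S_5$ at the stability boundary. Our steps are arbitrarily small, but our loss is nonconvex and each symbol occupies a block of tokens. Liu et al. (2026) rewrite TTT as linear attention with evolving features and note that these features obstruct a parallel scan. Corollary 2.2 gives a conditional worst-case obstruction to every polylogarithmic-depth method of polynomial size.

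**Borrowed tools.** Stacks stored in real digits come from Moore (1990) and Siegelmann & Sontag (1995). Lemma 4.1 is a form of the classical Koenigs and Poincaré constructions. Building polynomial maps from linear maps and one nonlinearity has precedents in Lloyd & Braunstein (1999) and Turaev (2003). Closing a set of vector fields under sums, limits and conjugation is Lie saturation (Jurdjevic, 1997). The second-order drift in Appendix E is a deterministic relative of label-noise drift (Blanc et al., 2020).

## 8 Discussion and Limitations

On conflicting data, weak interactions cost DeepLinear time and precision, but they do not restrict it to simple functions of history. The same finite dataset that makes it fit noise also lets it run arbitrary circuits.

The results concern existence. We do not analyze the cost of finding the schedules, optimize the exponent, or bound the dependence of constants on $\eta$. We do not show that outer training discovers such schedules or that natural data contain them. Proposition 2.3 rules out unbounded memory at a fixed noise level. Dimensions $d\le2$ and non-conflicting datasets remain open.

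## APPENDIX ROADMAP

Appendices A–C prove that a kit runs all programs. Appendix D proves the small-step criterion. Appendices E and F construct kits for DeepLinear and the nonlinear models. Appendix G derives the consequences in Section 2.

## A Proof of Compilation by Order

A *product* means a product of net elements. All constants in this appendix are absolute.

**Accurate inverses.** Suppose products of length at most $\ell$ form an $\varepsilon$-net. Put
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Given a product $A$ near $I$, choose products $A'$ and $\tilde Z$ within $\varepsilon$ of $A^{-1}X$ and $Z$. Set $\tilde X=AA'$. Then $\tilde X=(I+\alpha)X$ and $\tilde Z=(I+\beta)Z$ with $\alpha,\beta=O(\varepsilon)$. Both $I+\alpha$ and $I+\beta$ have determinant one, so $\alpha$ and $\beta$ have trace $O(\varepsilon^2)$.

We have $XZXZZXZX=I$. The prefixes before its four $X$'s are $I,X,Z,XZ$, up to sign and order, and the same holds for its four $Z$'s. Summing conjugations by these four matrices sends $\alpha$ to $2\operatorname{tr}(\alpha)I$. Hence $\tilde X\tilde Z\tilde X\tilde Z\tilde Z\tilde X\tilde Z\tilde X=I+O(\varepsilon^2)$. Removing the initial $A$ leaves a product $\hat A=A^{-1}+O(\varepsilon^2)$.

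**Refinement.** The bracket is an isomorphism $\wedge^2\mathfrak{sl}_2\to\mathfrak{sl}_2$, and every bivector in dimension three is decomposable. So each $\Delta\in\mathfrak{sl}_2(\mathbb R)$ equals $[Y_1,Y_2]$ with $|Y_i|=O(|\Delta|^{1/2})$.

Let $\|M\|\le2$, and write $M=e^\Delta\tilde M$ with $\tilde M$ a product within $\varepsilon$ of $M$. Choose products $A,B$ within $\varepsilon$ of $e^{Y_1},e^{Y_2}$. Then
$$AB\hat A\hat B=I+\Delta+O(\varepsilon^{3/2}).$$
Thus products of length $O(\ell)$ form an $O(\varepsilon^{3/2})$-net. If $\varepsilon_0$ is small, iteration gives a $2^{-b}$-net of length $\mathrm{poly}(b)$.

**Fixing the multiset.** Fix a basis $\Delta_1,\Delta_2,\Delta_3$ of $\mathfrak{sl}_2$. For small $t$, the same construction gives products of length $\mathrm{poly}(\log(1/t))$ with
$$AB\hat A\hat B=I+t\Delta_i+O(t^{3/2}),\qquad BA\hat B\hat A=I-t\Delta_i+O(t^{3/2}).$$
These two products use the same multiset.

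Suppose the logarithm of the remaining target has all three coordinates at most $2t$ in absolute value. Choosing one sign for each $i$ reduces them to at most $t+O(t^{3/2})$, which is below $2(2t/3)$ when $t\le t_0$, a small constant. Use successively $t=t_0(2/3)^l$ for $O(b)$ values of $l$. One multiset then approximates, within $2^{-Kb}$ for any prescribed constant $K$, every target whose logarithm has coordinates at most $2t_0$.

By polar decomposition, every $M$ of determinant one and norm at most $2^b$ is a product of the same number $O(b)$ of such targets. Multiplying them magnifies errors by $2^{O(b)}$, so a large $K$ suffices. For determinant $-1$, append one fixed accurate approximation of $Z$. This proves Lemma 3.1. □

## B Proofs for Charts and Links

### B.1 Proof of Lemma 4.1

We work on small complex balls, so uniform limits are analytic.

Choose a norm with $\|\Lambda_C\|=\mu$. The orbit satisfies $\theta_{n+1}=\Lambda_C\theta_n+r_n$ with $r_n=O(|\theta_n|^2)$. It decays geometrically, so $\prod_n(1+O(|\theta_n|))$ converges and $|\theta_n|=O(\mu^n|\theta|)$. Define
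$$\kappa(\theta)=\pi_C\theta+\sum_{i\ge0}\Lambda_C^{-1-i}\pi_Cr_i .$$
Then $\pi_C\theta_n-\Lambda_C^n\kappa(\theta)=O(\mu^{2n})$. On $\ker\pi_C$ the linear part has spectral radius below $\mu$, and the forcing is $O(\mu^{2n})$. This gives (1).

Next choose a norm with $\|\Lambda_U\|=\lambda$, so that $\|D\Phi_U(\theta)\|\le\lambda+O(|\theta|)$. On the ball of radius $3\rho\lambda^{-n}$, induction on $i\le n$ gives
$$\|D\Phi_U^i\|\le\lambda^i\prod_{l<i}\big(1+O(\rho\lambda^{l-n})\big)\le2\lambda^i$$
when $\rho$ is small. Also $\Phi_U(\Lambda_U^{-n-1}X)=\Lambda_U^{-n}X+O(|X|^2\lambda^{-2n})$. Successive maps $\Phi_U^n\circ\Lambda_U^{-n}$ therefore differ by $O(|X|^2\lambda^{-n})$. Their limit $\iota$ satisfies (2).

Finally, $\kappa\circ\Phi_C=\Lambda_C\kappa$ and $\Phi_U\circ\iota=\iota\circ\Lambda_U$. These identities determine the homogeneous terms of degree $i\ge2$ from the lower ones, through the operators
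$$\kappa_i\mapsto\Lambda_C\kappa_i-\kappa_i\circ\Lambda_C,\qquad \iota_i\mapsto\iota_i\circ\Lambda_U-\Lambda_U\iota_i .$$
They are invertible because $\mu^i<\mu$ and $\lambda^i>\lambda$. The spectral projections also vary continuously, so the coefficients do. □

### B.2 Proof of Lemma 4.2

Let $b'$ be a large constant multiple of $b$, and let $\bar\ell$ be the size bound of Lemma 3.1 at $b'$. Increasing $\gamma<1$ if needed, write $\Lambda_U^n=\lambda^n(R^n\pi_U+O(\gamma^n))$, where $R$ is a rotation. Fix $n$ to be a large constant multiple of $\bar\ell+b'$.

The normalized matrices $R^n\pi_U\Lambda_G|_{E_U}$ still form an $\varepsilon_0$-net. For each determinant sign, take the multiset given by Lemma 3.1. For an ordering $G_1,\dots,G_\ell$ with normalized product $\tilde M$, the word $W_0=U^nG_1U^n\cdots G_\ell U^n$ has
$$\Lambda_{W_0}=g\big(\tilde MR^n\pi_U+O(K^\ell\gamma^n)\big)=g\big(\tilde MR^n\pi_U+O(2^{-b'})\big).$$
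The scalar $g>0$ is *independent of the ordering*, and $|\log g|\le\mathrm{poly}(b)$.

For a suitable constant $K$, we have $\Phi_{W_0}(\zeta)=\Lambda_{W_0}\zeta+O(K^{|W_0|}|\zeta|^2)$ whenever $|\zeta|\le K^{-|W_0|}$. Fix a sufficiently large $n_1=\mathrm{poly}(b)$. By (1),
$$\Phi_{C^{n_1}W_0}(\theta)=g\mu^{n_1}\big(\tilde MT_0\kappa(\theta)+O(2^{-b'})\big),\qquad T_0=R^n\pi_U(\Lambda_C/\mu)^{n_1}|_{E_C}.$$
By (K1), $T_0$ and its inverse are bounded by a constant. Set $c_\pm=g^2\mu^{2n_1}|\det T_0|$, using the multiset whose sign is that of $\pm\det T_0$.

Given $T$, define the integer $n_2$ by $|\det T|=c_\pm\lambda^{2n_2}$. Since $n_1$ is large, $b'\le n_2\le\mathrm{poly}(b)$. Put
$$a=g\mu^{n_1}\lambda^{n_2}=|\det T/\det T_0|^{1/2},\qquad M=a^{-1}R^{-n_2}TT_0^{-1}.$$
Then $M\in SL_2^\pm$ and $\|M\|=O(4^b)$. Choose the ordering so that $\|\tilde M-M\|\le2^{-b'}$. The state after $C^{n_1}W_0$ is
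$$\Lambda_U^{-n_2}T\kappa(\theta)+O(\lambda^{-n_2}2^{b-b'}).$$
By (2), the word $W=C^{n_1}W_0U^{n_2}$ has the required effect. It is built from a fixed finite set of loops, each started in a fixed ball, so its trajectories are bounded. □

## C Proof of the Compilation Theorem

### C.1 An ideal two-stack machine

Represent the bits $0,1$ by the digits $1,2$, and a stack by $\langle d_1\cdots d_l\rangle=\sum_id_i4^{-i}$. A nonempty stack lies in $[1/4,2/3]$. Its top three digits, with missing digits counted as zero, place it in one of the disjoint intervals $[i/64,(i+2/3)/64]$. Enlarge these intervals slightly, keeping them disjoint.

The machine has two real registers $(x,y)$. Its gates are linear maps, including erasure of a register, and *reads* $y\leftarrow y+g(x)$. Here $g$ is affine on each of finitely many disjoint closed intervals in $(0,3)$. Only a fixed finite set of gates is used.

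Let $g(x)\in\{1,2\}$ depend on the top three digits of $x$. Then $y\leftarrow(y+g(x))/4$ pushes that digit onto $y$, and $y\leftarrow4y-g(x)$ pops it if it is on top of $y$. The same operations exist with the registers exchanged. They provide three instructions.

- *Move.* Push the top digit of one stack onto the other, then pop the original.
- *Swap.* Write the tape as $\cdots a\,|\,c\cdots$, with $y$ on the left. Move to $ac\,|$, push to get $ac\,|\,a$, move to $a\,|\,ca$, and pop the left $a$.
- *Evaluate.* Push onto $y$ a Boolean function of the top digits of $x$.

With $O(s^2)$ instructions we can evaluate $\delta$, arrange the new memory on $x$ and everything else on $y$, and erase $y$.

The input will arrive as one of two fixed linear maps $J_\sigma$, with $J_0(1,0)=(1,0)$ and $J_1(1,0)=(4,1)$. After it, erase $y$ and read with
$$g(t)=(t+1)/4\ \text{ near }[1/4,2/3],\qquad g(t)=(t/4+2)/4\ \text{ near }[1,8/3].$$
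Now $y$ holds the memory with the input digit on top. Erase $x$, move all $m+1$ digits to $x$, and erase $y$. Then evaluate $\delta$.

Let $r=c4^{-m}$, where the constant $c$ is small, including relative to $\varepsilon$. An initial error of norm at most $r$ grows to only $O(c)$ during the moves, so it changes no digit that is read. It is then erased. Thus the ideal block maps the whole $r$-ball about $(\langle z\rangle,0)$ *exactly* to $(\langle\delta(z,\sigma)\rangle,0)$.

A readout block starts with $J_0$, erases $y$, reads the top bit into $y$, erases $x$, and exchanges the registers. It maps the same ball to $(z_1,0)$, where $z_1$ is the first memory bit.

### C.2 All reads from one shear

The *basic gates* are invertible linear maps and $S(x,y)=(x,y+x^e)$. Fix $D\ge3$. An exponent has *level $\ell$* if it equals $1+i(e-1)\le D$ for an integer $0\le i\le2^\ell$.

**Lemma C.1.** *Let $n$ have level $\ell$, and let $b\ge D^2$, $|a|\le2^b$ and $1\le R\le2^D-\ell$. On $|x|\le R$, $|y|\le2^b$, the map $(x,y+ax^n)$ is within $2^{-b}$ of a composition of at most $K^{\ell+1}$ basic gates. Its linear gates, their inverses and its intermediate values are bounded by $2^{K^{\ell+1}b}$, where $K$ is absolute.*

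*Proof.* At level zero, the case $n=1$ is linear. For $n=e$, conjugate $S$ by $\operatorname{diag}(1,a)$, or omit the gate if $|a|<2^{-2b}$.

At a higher level, write $n=i+i'-1$ with $i,i'$ of level $\ell-1$. For $p=x^i\pm x^{i'}$ and $|t|\le2^b$, consider the sequence
$$y\leftarrow\epsilon y,\quad y\leftarrow y+p(x),\quad x\leftarrow x+t\epsilon y,\quad y\leftarrow y-p(x),\quad y\leftarrow y/\epsilon .$$
The functions $p,p',p''$ are bounded by $2^{O(b)}$ on $|x|\le R+1$. By Taylor's theorem, the result is
$$\big(x,\ y-t\,p(x)p'(x)\big)+O(\epsilon2^{O(b)}).$$
The two choices of $pp'$ differ by $2(i+i')x^n$. Running both, with $t=\mp a/(2(i+i'))$, gives the desired map.

Take $\epsilon=2^{-K_1b}$ with $K_1$ a large constant. Replace the eight monomial shears by induction, at radius $R+1$ and precision parameter $K_2b$. The constantly many ideal gates are $2^{O(b)}$-Lipschitz in this region, so a large absolute $K_2$ suffices. Both the gate count and the bit size grow by a constant factor per level. □

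We use the Bernstein–Walsh theorem (Ransford, 1995, §6.3): a function holomorphic near a compact subset of $\mathbb C$ with connected complement is approximated there by polynomials, with error geometrically small in the degree.

Apply it to $g(x)/x$ as a function of $x^{e-1}$. Each read is then within $2^{-b}$ of a polynomial shear of degree $D=O(b)$ whose exponents have the form $1+i(e-1)$. Its coefficients are $2^{O(D)}$, since the polynomial is bounded on a fixed interval. All exponents have level $\lceil\log_2D\rceil$, so Lemma C.1 realizes this shear to accuracy $2^{-b}$ at polynomial cost. An erasure is approximated by multiplying the register by $2^{-b}$.

The ideal gates are $O(1)$-Lipschitz near the ideal trajectories, so $b=O(s^2)$ suffices. We obtain
$$X\mapsto M_lSM_{l-1}\cdots SM_0J_\sigma X,\tag{3}$$
which agrees with the ideal block within $r/4$ on every $r$-ball above. For some $N=\mathrm{poly}(s)$, we have $l\le N$, and all $\|M_i^{\pm1}\|$ and intermediate values are at most $2^N$. Small errors inserted between gates are therefore magnified by at most $2^{O(N^2)}$. The readout block is treated in the same way.

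### C.3 Realization by examples

**Shear stages.** Take $G$ from (K3). Choose a basis $B:\mathbb R^2\to E_U$ whose first vector lies along the bent line, and put $\bar B=D\Psi_G(0)B$. The map $\psi=\bar B^{-1}\Psi_GB$ is tangent to the identity, and for some $q\ne0$ its second component is
$$\psi_2(x,y)=y+qx^e+O(|x|^{e+1}+|xy|+y^2).$$
With $F_\alpha=\operatorname{diag}(\alpha,q\alpha^e)$, substitution gives
$$(\bar BF_\alpha)^{-1}\Psi_G(BF_\alpha X)=S(X)+O\big(\alpha(1+|X|)^{e+1}\big)$$
when $\alpha(1+|X|)$ is small. Call $BF_\alpha$ the *entry frame* of this stage and $\bar BF_\alpha$ its *exit frame*.

**The input stage.** Choose a basis $B'$ of $E_U$ with first vector $X_0$. By (K4), there is a basis $B''$ of $E_C$ in which the two vectors $D\Psi_{H_\sigma}(0)X_0$ are $(1,0)$ and $(4,1)$. Define $J_\sigma=B''^{-1}D\Psi_{H_\sigma}(0)B'$. With entry frame $\alpha_0B'$ and exit frame $\alpha_0B''$, the word $H_\sigma$ computes $J_\sigma X+O(\alpha_0|X|^2)$. Neither frame depends on $\sigma$.

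**Links.** Implement each $M_i$ in (3) by the link
$$T_i=(\text{next entry frame})\,M_i\,(\text{previous exit frame})^{-1}.$$
The last link returns to the frame $\alpha_0B'$, with $M_l$ replaced by $\operatorname{diag}(1,\tau)M_l$. Any $\tau\in(0,1]$ is harmless, because the intended second coordinate is zero. Choose parameters in the following order.

1. Take $\alpha_0=2^{-\mathrm{poly}(s)}$ so small that using stages, with any scales in $[\alpha_0/\lambda,\alpha_0]$, changes (3) by at most $r/4$.
2. Fix $\tau_0\le1$ with $\log(1/\tau_0)\le\mathrm{poly}(s)$, and allow $\tau\in[\tau_0/\lambda^2,\tau_0]$.
3. Take $b=\mathrm{poly}(s)$ so large that every possible $T_i$ has $\|T_i^{\pm1}\|\le2^b$, and state errors of size $2^{1-b}$ before each stage change the result by at most $r/4$.
4. Choose the shear scales one after another, and finally $\tau$, to meet the determinant condition of Lemma 4.2.

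The last step is possible because each choice varies the current determinant continuously over a factor of at least $\lambda^2$, without changing its sign or any earlier link. Let $V$ be the resulting concatenation of links and copies of $G$.

**The invariant.** Say that a state *encodes* $z$ if it is within $2^{1-b}$ of $\iota(\alpha_0B'X)$ for some $X$ within $r$ of $(\langle z\rangle,0)$. The register errors above total at most $3r/4$. So $H_\sigma V$ takes an encoding of $z$ to an encoding of $\delta(z,\sigma)$, with state error at most $2^{-b}$.

For $P$, use (K5) followed by a link sending $\kappa(\theta')$ to $\alpha_0B'(\langle z_0\rangle,0)$. Only one vector is prescribed, so the determinant is free. For $Q$, realize the readout block, starting with $H_0$ and ending in a fixed frame whose first vector is $X_*$.

All trajectories lie in a fixed bounded set. On its unit neighborhood every update is $K$-Lipschitz for some $K\ge2$. Perturbations of norm $\nu$ thus change the end of $P$, $H_\sigma V$ or $Q$ by at most $\nu K^{\mathrm{poly}(s)}$. This is below $2^{-b}$ for $\nu=2^{-\mathrm{poly}(s)}$, so the invariant persists through any number of blocks. This proves Theorem 5.1. □

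### C.4 Wide DeepLinear networks

We need one extension. For DeepLinear of width $h$, the state space is $\mathbb R^{d+1}\otimes\mathbb R^h$ and the linear parts at zero are $\Lambda_W\otimes I_h$. For each unit vector $\omega$, the subspace $\mathbb R^{d+1}\otimes\omega$ is invariant and carries the width-one dynamics.

Suppose (K1)–(K4) hold at width one. The proofs of (1), (2) and Lemma 4.2 apply unchanged to $E_C\otimes\mathbb R^h$, $E_U\otimes\mathbb R^h$ and links $T\otimes I_h$. The resulting charts restrict to the width-one charts on each invariant subspace. Suppose also that (K5) holds for the wide chart.

The registers $x,y$ are now vectors in $\mathbb R^h$. In the definition of an encoding, require
$$\big||x|-\langle z\rangle\big|\le r,\qquad|y|\le\tau_0 .$$
Such a register pair is within $\tau_0$ of a valid width-one pair in the direction $\omega=x/|x|$. The framed stages and linear gates of either block magnify small perturbations by at most $2^{\mathrm{poly}(s)}$, *independently of $\tau$ and $b$*. In step 2, choose $\tau_0$ so that this additional error is at most $r/4$.

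Just before the factor $\operatorname{diag}(1,\tau)$, the registers are within $r$ of $(\langle\delta(z,\sigma)\rangle\omega,0)$. Just after it they satisfy the encoding conditions again. For $P$, choose the link so that $|x|=\langle z_0\rangle$ and $|y|\le\tau_0$, adjusting the scale of $y$ to meet the determinant condition. Theorem 5.1 follows, with final state near $\iota(\mathrm{out}(\sigma)X_*)\otimes\omega$ for some unit $\omega$.

## D Proof of the Small-Step Criterion

Let $J$ be rotation by a right angle. Choose attainable jets whose linear parts are close to $2J\oplus0$, to $\frac12J\oplus0$, and to $M\oplus0$ for each $M$ in an $\varepsilon_0/2$-net. If they are close enough, (K1) and (K2) hold with room to spare. The projections are near $\Pi$, and the coordinates on both planes can be taken near the standard ones. By Lemma 4.1, the first two jets determine the $j$-jets of $\iota$ and $\kappa$.

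For any jet $G$, let $\Psi_1$ and $\Psi_j$ be the terms of degree $1$ and $j$ in $\kappa\circ G\circ\iota$. Put
$$p_X(G)=\det(\Psi_1)\,\det\big(\Psi_1X,\Psi_j(X)\big).$$
This is a polynomial in the coefficients of $G$, and
$$p_X(\mathrm{id}+q)-p_X(\mathrm{id})=\det(\pi_C|_{E_U})\det\big(\pi_CX,\pi_Cq(X)\big).$$
If the approximations were close enough, (b) makes this nonzero for some $X\in E_U$.

The invertible $j$-jets form a linear algebraic group. Let $\mathcal Z$ be the Zariski closure in it of the semigroup of invertible attainable jets. Then $\mathcal Z$ is a semigroup containing the identity. For $g\in\mathcal Z$, the descending chain of closed sets $g^n\mathcal Z$ stabilizes, so $g\mathcal Z=\mathcal Z$. Hence $\mathcal Z$ is a closed group, and it contains $\mathrm{id}+q$.

It follows that $p_X(G)\ne0$ for some attainable $G$, which is (K3). All the conditions obtained are open in finitely many jets. They therefore hold for actual loops at every sufficiently small $\eta$. □

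For the applications, call a vector field vanishing at zero *available* if the jets of its forward flow are attainable. Attainable jets form a closed semigroup. By the Lie product formula, the jets of available fields form a closed convex cone. This cone is invariant under conjugation by any group of attainable jets.

## E A Kit in Every Conflicting Dataset

Put $u_i=v_ik_i$, and let $u=vk$ and $u'=v'k'$ come from the two chosen examples. Rotate coordinates so that $E=\operatorname{span}(u,u')$. At width one the state is $(a,w)\in\mathbb R^{d+1}$. Define the symmetric matrix $L_k$ by $L_k(a,w)=(wk,k^\top a)$.

In Sections E.1–E.3 we use the coordinates $\xi=\theta/\sqrt\eta$, still written $(a,w)$, and work with 3-jets. Example $i$ acts by
$$\xi\mapsto\xi+\eta L_{u_i}\xi-\eta^2w(k_i^\top a)L_{k_i}\xi .$$
Convergence of maps below is uniform on a complex neighborhood of zero, and so implies convergence of jets.

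### E.1 Boosts and drift

Repeating example $i$ for $\lfloor t/\eta\rfloor$ steps converges to $e^{tL_{u_i}}$. The $u_i$ positively span $\mathbb R^d$, so every $L_k$ is available. These boosts generate the connected Lorentz group of the form $\langle\xi,\xi\rangle=w^2-|a|^2$. That whole group, including the rotations of $a$, is attainable.

Choose $p_i>0$ with $\sum p_i=1$ and $\sum p_iu_i=0$. List example $i$ at the times $1/p_i,2/p_i,\dots$ and merge the lists. In this *balanced sequence* $i_1,i_2,\dots$, example $i$ occurs $p_it+O(1)$ times among the first $t$ terms. The sums $S_t=\sum_{l\le t}u_{i_l}$ are therefore bounded. Expansion gives
$$e^{-\eta L_{S_t}}(I+\eta L_{u_{i_t}})e^{\eta L_{S_{t-1}}}=I-\tfrac{\eta^2}2L_{u_{i_t}}^2+\tfrac{\eta^2}2[L_{u_{i_t}},L_{S_{t-1}}]+O(\eta^3).\tag{4}$$

Take the first $n=\lfloor\eta^{-3/2}\rfloor$ terms, followed by their reversal. The partial sums remain bounded. The commutators in (4) sum to $\sum_{l<t}[L_{u_{i_t}},L_{u_{i_l}}]$. Reversal negates this sum, so it vanishes for a palindrome.

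The variable $e^{-\eta L_{S_t}}\xi_t$ moves by $O(n\eta^2)=O(\eta^{1/2})$ in total. Freezing it in each increment costs $O(\eta)$ overall. The word thus acts as $\xi+2n\eta^2Y(\xi)+O(\eta)$, where
$$Y(\xi)=-\sum_ip_i\Big(\tfrac12L_{u_i}^2\xi+w(k_i^\top a)L_{k_i}\xi\Big).$$
This is an Euler step of size about $2\eta^{1/2}$ with local error $O(\eta)$. Repeating it shows that $Y$ is available.

We have $L_k^2=\operatorname{diag}(kk^\top,|k|^2)$. Averaging $Y$ over rotations gives the available field
$$-c_1(a,\,dw)-c_2(w^2a,\,w|a|^2),\qquad c_1,c_2>0 .$$
For an operator $B$ that is self-adjoint for the Lorentz form, define
$$Y_B(\xi)=-c_1\big((\operatorname{tr}B)\xi+(d-1)B\xi\big)-c_2\big(\langle B\xi,\xi\rangle\xi-\langle\xi,\xi\rangle B\xi\big).$$
Write $B_n\xi=\langle n,\xi\rangle n$. The averaged field is $Y_{B_n}$ for $n=(0,1)$. By Lorentz conjugation, positive scaling and limits, $Y_{B_n}$ is available whenever $\langle n,n\rangle\ge0$.

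### E.2 Conditions (a) and (b)

Averaging $B_n$ over $n=(\omega,1)$ with $|\omega|=1$ gives $\operatorname{diag}(-I/d,1)$, which has trace zero. So there are available fields with linear parts $\operatorname{diag}(I/d,-1)$ and $\operatorname{diag}(-I,-d)$. Following both for long times gives $cI_d\oplus0$ as a limit of linear parts, for every $c>0$.

Placing a boost between two copies of $I_d\oplus0$ gives $\operatorname{diag}(\cosh t,1,\dots,1)\oplus0$. With rotations and scalars, the singular value decomposition then gives all of $GL_d^+\oplus0$. Since $d\ge3$, its closure contains $M\oplus0$ for every $2\times2$ matrix $M$, of either determinant sign. This is (a).

The operators $B_n$ with $\langle n,n\rangle>0$ span all Lorentz-self-adjoint operators. The Lie algebra of the group in (b) therefore contains every $Y_B$. In particular it contains $Y_I=-2dc_1\xi$, and bracketing with this field isolates cubic parts. Taking $B$ to be the projection onto $a_1$ shows that the group contains $\xi+q(\xi)$, where
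$$q(\xi)=\langle B\xi,\xi\rangle\xi-\langle\xi,\xi\rangle B\xi,\qquad\det(X,\Pi q(X))=-a_1a_2(a_1^2+a_2^2).$$
This is (b). Proposition 5.2 now gives (K1)–(K3).

### E.3 Input words

The linear parts of $\mathsf{ab}$ and $\mathsf{ba}$ are $I+O(\eta)$, and they differ by $\pm\eta^2[L_u,L_{u'}]$. On $E$ this commutator is a nonzero multiple of the right-angle rotation. Since $\pi_U,\pi_C$ are near $\Pi$, condition (K4) follows for small $\eta$.

For the sign encoding, take a unit vector $u^\perp\in E$ orthogonal to $u$, and a word $G$ approximating $e^{L_{u^\perp}}$. The words $(k,\pm v)G$ have linear parts $\Lambda_G(I\pm\eta L_u)$. For $X_0$ near $(u,0)$, the vectors $\pi_C\Lambda_GX_0$ and $\pi_C\Lambda_GL_uX_0$ are near $u$ and $|u|^2\sinh(1)u^\perp$. They are independent, which gives (K4). The word $G$ can be absorbed into $V$.

### E.4 Initialization

Return to unscaled coordinates and arbitrary width. Stack $A^\top$ above $w^\top$ to form $\Theta$. The update is $\Theta\mapsto\Theta+\eta(v_i-f)L_{k_i}\Theta$, where $f=\frac12\operatorname{tr}(\Theta^\top L_{k_i}\Theta)$.

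Run the balanced sequence and put $\zeta_t=e^{-\eta L_{S_t}}\Theta_t$. The commutator in (4) is skew-symmetric. So, in Frobenius norm and while $|\zeta_{t-1}|\le2|\Theta_0|$,
$$\begin{aligned}|\zeta_t|^2-|\zeta_{t-1}|^2&=-\eta^2|L_{u_{i_t}}\zeta_{t-1}|^2-4\eta f^2+O\big((\eta^2|f|+\eta^3)|\zeta_{t-1}|^2\big)\\&\le-\eta^2|L_{u_{i_t}}\zeta_{t-1}|^2+O(\eta^3|\zeta_{t-1}|^2),\end{aligned}$$
where the second line completes the square in $f$.

Every window of a suitable fixed length contains all examples, and $\zeta$ changes by $O(\eta|\zeta|)$ within it. Also $\sum_iL_{u_i}^2$ is positive definite. For small $\eta$, each window therefore multiplies $|\zeta|^2$ by at most $1-c\eta^2$. Thus $\Theta_t\to0$. It never equals zero, since each step multiplies it by an invertible matrix.

The $L_{u_i}$ have no common invariant subspace other than $0$ and $\mathbb R^{d+1}$. The intersection of the kernels of $\pi_C\Lambda_W$ over all words is invariant and proper, so it is zero. Finitely many words already have zero intersection. For every small $\Theta\ne0$, one of them satisfies
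$$|\kappa(\Phi_W(\Theta))|\ge c|\Theta|-O(|\Theta|^2)>0 .$$
This is (K5), at every width.

### E.5 Readout

At width one, put $n_\pm=w\pm u^\top a/|u|$. The example $\mathsf a$ acts by
$$n_\pm\mapsto\big(1\pm\eta|u|(1-f/v)\big)n_\pm,\qquad f/v=\frac{|u|}{4v^2}(n_+^2-n_-^2).$$
Since $E_U$ is near $E$, we can choose a small $X_*$ such that $\iota(X_*)$ has $n_+\ne0$.

Repeat $\mathsf a$ from this state. While $f/v<0.95$, the quantity $n_+^2$ grows geometrically, $n_-^2$ does not increase, and $f/v$ rises by $O(\eta)$ per step. After some fixed number of steps, $f/v\in[0.95,1]$. The same steps fix the origin.

Append these steps to $Q$, and choose $\varepsilon$ small by continuity. The prediction is the same on every subspace $\mathbb R^{d+1}\otimes\omega$. Theorem 5.1 and Section C.4 now prove Theorem 2.1. □

## F Kits for GELU Networks and TTT-MLP

Center coordinates at $\theta_0$ and work with 2-jets. Let $\mathcal F$ be the span of the constants and of all output coordinates at all keys, viewed as functions of $\theta$. With $\phi=\mathrm{GELU}$, write
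$$Y=\sum_lw_l\phi(z_l)+b',\qquad z_l=a_l^\top k+b_l .$$
The first model is $Y$ with no biases.

In TTT-MLP, the coordinate means of $w_l$ and $b'$ neither affect the output nor change under updates. We discard them and take $Y$ to be centered. Up to fixed invertible affine changes, the output is $\mathcal N(Y)=Y/\sqrt{|Y|^2/d+\epsilon}$, whose derivative is invertible.

Assume that all $w_l$ and $a_l$ are nonzero and the $a_l$ are pairwise nonparallel. For TTT-MLP, assume also that $u\mapsto\sum_l(a_l^\top u)w_l$ does not map $a_1^\perp$ into $\mathbb Rw_1$. These conditions hold almost everywhere.

We use keys $k=k_0+Ru$ with $R\to\infty$, where $u\in a_1^\perp$ and $a_l^\top u\ne0$ for $l\ne1$. Then $z_1$ stays fixed. Every other neuron agrees with ReLU up to exponentially small errors, derivatives included.

### F.1 The gradients span

Suppose a parameter direction, denoted by dots, has $\dot Y=0$ at every key. Along the keys above, the other neurons and $b'$ contribute an affine function of $k$, plus $o(1)$. The first neuron contributes
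$$\chi(k)=\dot w_1\phi(z_1)+w_1\phi'(z_1)\dot z_1,$$
which is affine in $R$. The sum of $\chi$ and that affine function is affine in $R$ and tends to zero, so it vanishes at $R=0$. As $k_0$ is arbitrary, $\chi$ is affine in $k$.

The function $\chi$ tends to zero on all rays where $z_1\to-\infty$, so $\chi\equiv0$. Rays where $z_1\to+\infty$ then give $\dot w_1z_1+w_1\dot z_1\equiv0$. Substituting back yields $\dot w_1(\phi(z_1)-z_1\phi'(z_1))\equiv0$. Hence $\dot w_1=0$ and $\dot z_1\equiv0$.

The same argument applies to each neuron, and then $\dot b'=0$. So the gradients at finitely many keys span the parameter space.

### F.2 Pure quadratic and cubic jets

Regard $u$ as a direction in the parameter block $a_1$. Choose $k_0$ with $\phi''(z_1),\phi'''(z_1)\ne0$. The parameter derivatives satisfy $DY=O(R)$ and, for $i=2,3$,
$$D^iY[\xi,\dots,\xi]=R^i\phi^{(i)}(z_1)(u^\top\xi)^iw_1+O(R^{i-1}).$$
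The $i$-jets of members of $\mathcal F$ form a linear subspace, which is closed. Dividing by $R^i$ shows that $(u^\top\xi)^i$ is such an $i$-jet for the first model.

For TTT-MLP, we have $Y=RY_u+O(1)$ with $Y_u=\sum_l\max(a_l^\top u,0)w_l$. Since $Y_u-Y_{-u}=\sum_l(a_l^\top u)w_l$, a nonempty open set of $u\in a_1^\perp$ has $Y_u\notin\mathbb Rw_1$. For these $u$, $D^i\mathcal N(Y)=O(R^{-i})$ and $R\,D\mathcal N(Y)w_1$ has a nonzero limit. The chain rule gives the same conclusion after division by $R^{i-1}$.

The squares $(u^\top\xi)^2$ from an open set of $u$ span all quadratic forms on $a_1^\perp$, which has dimension at least three. Fix one such $u$. Choose orthonormal coordinates with $u\in E\subset E_3\subseteq a_1^\perp$ and $\dim E_3=3$.

### F.3 Exact loops

We claim that $\nabla F$ is available whenever $F\in\mathcal F$ has $\nabla F(0)=0$. Write $F=\sum_ic_i^\top f(k_i;\cdot)$ up to a constant. Cycle through the examples $(k_i,\Gamma c_i)$ for $\lfloor t/(\eta\Gamma)\rfloor$ rounds. As $\eta\to0$ and then $\Gamma\to\infty$, this converges in $C^2$ near zero to the time-$t$ flow of $\nabla F$.

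To return exactly to zero, use Section F.1 to choose $F_z\in\mathcal F$, linear in $z$, with $\nabla F_z(0)=z$. Append the same construction for $F_z$ with $t=1$. The image of zero is a continuous function $g(z)=z+O(|z|^2)+o(1)$. For small $\delta$, once the $o(1)$ term is below $\delta/2$, the map $z\mapsto z-g(z)$ preserves the ball $|z|\le\delta$. Brouwer's theorem gives $z$ with $g(z)=0$.

The resulting loop has the desired jet up to $O(\delta)+o(1)$, which proves the claim. For each tolerance, its keys and label bound are independent of $\eta$.

### F.4 Completing the kit

By Sections F.2 and F.3, the attainable linear parts include the exponentials of all symmetric matrices supported on $E_3$. Hence they include $GL^+(E_3)\oplus I$.

Examples labeled by $f(k;\theta_0)$ fix $\theta_0$. Cycling through them on spanning keys gives the linear parts $e^{-tH}$, with $H$ positive definite. Average $H$ under conjugation by the four diagonal sign matrices of determinant one on $E_3$. These four matrices sum to zero, so the average is block diagonal, and it is still positive definite. Its flow is attainable by the Lie product formula.

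Following this flow for a long time and correcting on $E_3$ gives $GL^+(E_3)\oplus0$ in the limit. This implies (a). The cubic jet of Section F.2 gives $q(\xi)=3(u^\top\xi)^2u$, which satisfies (b).

For (K4), take loops $G,G'$ with linear parts near $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)\oplus0$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)\oplus0$. Their two products send $(1,0)$ near $(2,1)$ and $(1,1)$, which are independent.

Because the gradients span, one example with a suitable small residual gives (K5). For the same reason, some output coordinate has nonzero derivative along $E_U$, and so separates $\iota(X_*)$ from $\iota(0)$ for a small $X_*$. The kit uses finitely many examples, which form the dataset. Theorem 5.1 now proves Theorem 6.1. □

## G Proofs of the Consequences

**Corollary 2.2.** A circuit on $n$ bits is evaluated by a program that shifts each input bit into memory and recomputes the circuit's output. Theorem 2.1 turns this program into a polynomial-length schedule.

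Conversely, the updates are fixed polynomial maps, so they are Lipschitz near a bounded trajectory. A schedule of length $T$ can be simulated to constant accuracy with $O(T)$-bit arithmetic, with approximations of the real constants hard-wired. This gives circuits of polynomial size and proves part 1.

Each token of a schedule depends on at most one input bit, and $1/4+1/10<1/2$. The circuits in part 2 would therefore decide every language in P.

For part 3, run the constant-size parity program in the sign encoding. The prediction equals $v$ times the parity bit, plus an error bounded by $|v|/10$. Its full-support Walsh coefficient has magnitude at least $0.4|v|$. By Parseval's identity, the other nonconstant coefficients have total energy at most $v^2/100$. □

**Proposition 2.3.** Suppose perturbations of norm $\nu$ are tolerated. The states reached on two distinguishable inputs must be more than $2\nu$ apart. Otherwise, perturbing the last update of each would merge them, and some continuation would give a wrong answer. A bounded subset of $\mathbb R^p$ contains $O(\nu^{-p})$ points separated in this way when $\nu$ is at most its diameter. Hence $\nu=O(2^{-m/p})$. □
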